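# WEAK CONVERGENCE OF ISHIKAWA SEQUENCES ON NONCONVEX DOMAINS WITHOUT OPIAL'S CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang, Cho and Zhou proved that, in a space with Opial's condition, Ishikawa sequences with suitable parameters converge weakly to fixed points of nonexpansive mappings on arbitrary weakly compact domains. We determine how much of this theorem holds in $L^p([0,1];E)$, where $1\le p<\infty$ and $E$ is a nonzero real Banach space:

(a) all such sequences converge weakly if and only if $p\le2$ and $E$ embeds isometrically in an $L^p$-space;

(b) all such sequences converge weakly to fixed points if and only if $p=2$ and $E$ is a Hilbert space.

When the condition in (a) fails, as it does in $L^p[0,1]$ for $p>2$, the set of weak cluster points can be homeomorphic to any nonempty compact connected metric space. We also find a subspace of $L^p[0,1]$, $1<p<2$, in which the full theorem holds although Opial's condition fails.

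*2020 Mathematics Subject Classification:* Primary 47H09, 47J26; Secondary 46B04, 46E40.

*Key words and phrases:* nonexpansive mapping, Ishikawa sequence, Opial's condition, nonconvex domain, negative type.

---

All Banach spaces below are real. Let $D$ be a subset of a Banach space $X$ and let $T:D\to X$ be nonexpansive. Given $t_n,s_n\in[0,1]$, we call $\{x_n\}$ an *Ishikawa sequence* if
$$y_n=(1-s_n)x_n+s_nTx_n,\qquad x_{n+1}=(1-t_n)x_n+t_nTy_n,$$
where $x_n,y_n\in D$ for all $n\ge1$. We call the parameters *admissible* if

(i) $\sup_n t_n<1$ and $\sum t_n=\infty$,

(ii) either $s_n\to0$ and $\sum t_ns_n<\infty$, or $\{s_n\}$ is a constant in $[0,1)$.

The space $X$ satisfies *Opial's condition* if $\limsup\|x_n-x\|<\limsup\|x_n-y\|$ whenever $x_n\to x$ weakly and $y\ne x$.

Extending work of Ishikawa [11] and Deng [4], Kang, Cho and Zhou [12, Theorems 1 and 7] obtained the following.

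**Theorem K.** *Every bounded Ishikawa sequence with admissible parameters satisfies $\|x_n-Tx_n\|\to0$. If $X$ satisfies Opial's condition and $D$ is weakly compact, then the sequence converges weakly to a fixed point of $T$.*

The domain here need not be convex. Opial's condition, however, excludes $L^p[0,1]$ for $p\neq2$ (see [13]). In 1979, Reich [14] reached these spaces, for $1<p<\infty$, by assuming convexity.

**Theorem R.** *Let $X$ be uniformly convex with a Fréchet differentiable norm, let $D$ be closed and convex, and let $T:D\to D$ be nonexpansive with a fixed point. If $s_n=0$ and $\sum t_n(1-t_n)=\infty$, then $\{x_n\}$ converges weakly to a fixed point of $T$.*

Tan and Xu [16] extended Theorem R to Ishikawa sequences, again on convex domains. This leaves a question between the two theorems: how much of Theorem K remains when neither Opial's condition nor convexity is available?

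We say that $X$ has *property* (W) if, for every weakly compact $D\subset X$ and every nonexpansive $T:D\to X$, each Ishikawa sequence with admissible parameters converges weakly. If the limit is also always a fixed point, we say that $X$ has *property* (WF). Our main result answers the question for the Lebesgue–Bochner spaces.

**Theorem 1.** *Let $1\le p<\infty$, let $E\ne\{0\}$ be a Banach space and let $X=L^p([0,1];E)$.*

(a) *$X$ has property* (W) *if and only if*
$$p\le2\ \text{ and $E$ is linearly isometric to a subspace of some }L^p(\mu).\tag{E}$$

(b) *$X$ has property* (WF) *if and only if*
$$p=2\ \text{ and $E$ is a Hilbert space.}\tag{H}$$

Necessity comes from the following examples, each of which works for all parameters with $\sum t_n=\infty$ at once.

**Theorem 2.** *Let $X$ be as in Theorem 1 and let $M$ be a nonempty compact connected metric space. Assume that* (E) *fails, or that* (H) *fails and $M$ is a single point. Then there are a weakly compact set $D\subset X$, a nonexpansive mapping $T:D\to D$, a point $x_1\in D$ and a set $K\subset D$ homeomorphic to $M$ such that*

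(i) *the only fixed point of $T$ is $0$, and $0\notin K$;*

(ii) *for all $t_n,s_n\in[0,1]$ with $\sum t_n=\infty$, the Ishikawa sequence starting at $x_1$ is well defined and its set of weak cluster points is $K$;*

(iii) *each of these sequences satisfies $\big(\sum_{k<n}t_k\big)\|x_n-Tx_n\|\to0$.*

The proofs rest on five lemmas. For compactly supported finite signed measures on $E$, put
$$Q(\mu,\nu)=\iint\|a-b\|^p\,d\mu(a)\,d\nu(b),\qquad \bar\nu=\int a\,d\nu(a).$$

**Lemma 3.** (Bretagnolle, Dacunha-Castelle and Krivine [2]) *Let $1\le p\le2$. Then* (E) *holds if and only if $Q(\nu,\nu)\le0$ for every finitely supported signed measure $\nu$ on $E$ of total mass zero.*

**Lemma 4.** (a) *If* (E) *fails, there is a finitely supported signed measure $\nu$ on $E$ of total mass zero such that $Q(\nu,\nu)=0$ and $\bar\nu\ne0$.*

(b) *If* (H) *fails, there is a smooth function $F_0$ from $[0,1]$ into a finite-dimensional subspace of $E$ whose mean $m_0$ satisfies*
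$$\int_0^1\|F_0(r)-m_0\|^p\,dr>\int_0^1\|F_0(r)\|^p\,dr.$$

**Proof.** (a) There is a finitely supported $\nu_1$ of mass zero with $Q(\nu_1,\nu_1)>0$. For $p\le2$ this is Lemma 3. For $p>2$, take a unit vector $a$ and $\nu_1=\delta_{-a}-2\delta_0+\delta_a$, which gives the value $2^{p+1}-8$.

Adding a small multiple of $\delta_a-\delta_0$ with $a\neq 0$ if necessary, we may assume that $b=\bar\nu_1\ne0$. The measure $\nu_0=\delta_b-\delta_0$ has $\bar\nu_0=b$ and $Q(\nu_0,\nu_0)<0$. Hence some convex combination of $\nu_0$ and $\nu_1$ has the required properties.

(b) By approximation in $L^p$, it suffices to find a simple function satisfying the inequality. Suppose there is none. Let $\phi$ be the restriction of $\|\cdot\|^p$ to a nonzero finite-dimensional subspace. Testing with functions that take three values on sets of equal measure, we see that
$$a\mapsto\phi(x+a)+\phi(y+a)+\phi(-x-y+a)$$
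has a minimum at $a=0$ for all $x,y$ in that subspace.

The convex function $\phi$ is even and differentiable almost everywhere. Thus $\nabla\phi(x+y)-\nabla\phi(x)=\nabla\phi(y)$ for almost all $(x,y)$. The second distributional derivatives of $\phi$ are therefore invariant under almost all translations, and by continuity under all translations. So $\phi$ is a polynomial of degree at most two. Since it is even and vanishes at $0$, it is a quadratic form. It follows that $p=2$ and that $E$ satisfies the parallelogram law, which is (H). □

We call a curve $\gamma:[0,\infty)\to X$ *regular* if it has a bounded Lipschitz derivative and relatively weakly compact range. We write $K(\gamma)$ for its set of weak cluster points at infinity, that is, the intersection of the weak closures of the sets $\gamma([u,\infty))$. For such a curve, each function $r\mapsto\|y-\gamma(r)\|$ has a right derivative everywhere, because the norm is convex.

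**Lemma 5.** *Let $\gamma$ be a regular curve in a Banach space $X$ with $\|\gamma'\|\ge1$. Suppose that, for some $c\in(0,1]$ and all $u\ge0$,*

(A) *for each $y\in\{0\}\cup\gamma((u,\infty))$, the right derivative of $r\mapsto\|y-\gamma(r)\|$ at $r=u$ is at most $-ce^{-u}$;*

(B) *$\|\gamma(u)-k\|\ge\|\gamma(u)\|+c$ for each $k\in K(\gamma)$.*

*Then there are a weakly compact $D\supset K(\gamma)$ and a nonexpansive $T:D\to D$ satisfying* (i)–(iii) *of Theorem 2 with $K=K(\gamma)$ and $x_1=\gamma(0)$.*

**Proof.** Reparametrize $\gamma$ by arc length. The original speed is bounded and at least $1$, so the hypotheses persist with a smaller $c$. Thus $\|\gamma'\|=1$, and $\gamma'$ is $L$-Lipschitz for some $L\ge1$.

For $u\le w$ and $\alpha\in[0,1]$, Taylor's formula gives
$$\|\gamma(w)-\gamma(u)-(w-u)\gamma'(r)\|\le\tfrac L2(w-u)^2\qquad(u\le r\le w),\tag{1}$$
$$\|(1-\alpha)\gamma(u)+\alpha\gamma(w)-\gamma(u+\alpha(w-u))\|\le\tfrac L2\alpha(w-u)^2.\tag{2}$$
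By (A), $\|\gamma(r)\|$ decreases on $[0,\infty)$ and $\|\gamma(w)-\gamma(r)\|$ decreases on $[0,w]$. Together with (1), this yields
$$\tfrac12\min\{w-u,1/L\}\le\|\gamma(w)-\gamma(u)\|\le w-u.\tag{3}$$

Put $A=200L$ and $\delta=1/(2(A+L))$, and define $\lambda$ by $2\lambda\delta=1+\log(2/c)$. Set
$$v(u)=\varepsilon e^{-\lambda(u+1)^2},\qquad \rho(u)=64Lv(u)^2,$$
with $\varepsilon>0$ so small that
$$|v'(u)|\le\tfrac1{32},\qquad Av(u)\le\tfrac c2e^{-u}\qquad(u\ge0).\tag{4}$$
In particular, $3v\le1/L$ and $\rho\le v/4<c$. Let $B_u$ be the closed ball with center $\gamma(u)$ and radius $\rho(u)$, and let $N=\bigcup_{u\ge0}B_u$.

*Step 1: the mapping.* For $x\in N$, define
$$\psi(x)=\max\{w\ge0:\|x-\gamma(w)\|\le v(w)\},\qquad Tx=\gamma(\psi(x)).$$
To see that this makes sense, let $x\in B_u$. At $w=u+v(u)/2$ we have $\|x-\gamma(w)\|\le\frac34v(u)\le v(w)$. For $w\ge u+3v(u)$, (3) gives $\|x-\gamma(w)\|\ge\frac54v(u)>v(w)$. So the maximum exists, and
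$$u+\tfrac12v(u)\le\psi(x)\le u+3v(u)\qquad(x\in B_u).\tag{5}$$

Write $w=\psi(x)$. By continuity, $\|Tx-x\|=v(w)$. By (1) and (5),
$$\|Tx-x-(w-u)\gamma'(w)\|\le69Lv(u)^2,$$
and hence $|v(w)-(w-u)|\le69Lv(u)^2$. Since $v(w)\ge\frac{29}{32}v(u)$, we obtain
$$\|Tx-x\|=v(w),\qquad\|Tx-x-v(w)\gamma'(w)\|\le Av(w)^2.\tag{6}$$

Now let $y\in\{0\}\cup\gamma((w,\infty))$, and choose a norm-one functional $f$ with $f(y-\gamma(w))=\|y-\gamma(w)\|$. For $r>w$,
$$f(\gamma(r)-\gamma(w))\ge\|y-\gamma(w)\|-\|y-\gamma(r)\|,$$
so $f(\gamma'(w))\ge ce^{-w}$ by (A). Applying $f$ to $y-x$ and using (4) and (6), we get
$$\|y-x\|\ge\|y-Tx\|+\tfrac c2e^{-w}v(w).\tag{7}$$

*Step 2: $T$ is nonexpansive on $N$.* Let $x,x'\in N$, $w=\psi(x)$ and $w'=\psi(x')$. We may assume that $\Delta=w'-w>0$. Put $a=Tx-x$ and $b=Tx'-Tx$. Since $\|x'-x\|\ge\|a+b\|-v(w')$, it suffices to prove
$$\|a+b\|\ge\|b\|+v(w').\tag{8}$$
Note that $v(w')\le v(w)e^{-2\lambda\Delta(w+1)}$.

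If $\Delta>\delta$, the choice of $\lambda$ gives $v(w')\le\frac c2e^{-w}v(w)$. Then (8) follows from (7) with $y=\gamma(w')$.

Suppose that $\Delta\le\delta$. Any nonzero vectors $a,b$ satisfy
$$\|a+b\|\ge\|a\|+\|b\|-\min\{\|a\|,\|b\|\}\,\Big\|\frac a{\|a\|}-\frac b{\|b\|}\Big\|,$$
as one sees by replacing the shorter vector with a vector of the same length parallel to the longer one. By (6) and (1), the unit vectors $a/\|a\|$ and $b/\|b\|$ lie within $Av(w)$ and $L\Delta$ of $\gamma'(w)$, respectively. Also $\|a\|=v(w)$ and $\|b\|\le\Delta$. Therefore
$$\|a+b\|-\|b\|\ge v(w)\big(1-(A+L)\Delta\big)\ge v(w)e^{-\Delta/\delta}\ge v(w').$$
Here we used $1-r\ge e^{-2r}$ on $[0,\frac12]$ and $2\lambda\delta\ge1$. This proves (8).

*Step 3: the domain.* For $x\in B_u$, (7) gives $\|x\|>\|Tx\|$. For $k\in K$, (B) gives
$$\|x-k\|\ge\|\gamma(u)\|+c-\rho(u)>\|Tx\|.$$
Thus $K\cup\{0\}$ is disjoint from $N$, and $T$ remains nonexpansive if we put $T=0$ on $K\cup\{0\}$. By (B), $0\notin K$, and by (6) there is no fixed point in $N$.

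Let $C$ be the closed convex hull of the range of $\gamma$. It contains $K$ and is weakly compact by Krein's theorem. Put
$$D=(N\cap C)\cup K\cup\{0\}.$$
Then $T(D)\subset D$ and (i) holds.

Suppose that a net of points $z_i\in B_{u_i}\cap C$ converges weakly to $z$. Along a subnet, $u_i\to u\in[0,\infty]$. If $u<\infty$, then $z\in B_u\cap C$. If $u=\infty$, then $z\in K$. Since $K$ is weakly closed, $D$ is weakly closed and hence weakly compact.

*Step 4: the iteration.* Let $x\in B_u$, $0\le w-u\le8v(u)$ and $\alpha\in[0,1]$. We claim that
$$(1-\alpha)x+\alpha\gamma(w)\in B_{u+\alpha(w-u)}.\tag{9}$$
By (2), the distance from this point to the center of the ball is at most
$$(1-\alpha)\rho(u)+32L\alpha v(u)^2=(1-\alpha/2)\rho(u).$$
By (4), the radius is at least $(1-\alpha/4)^2\rho(u)$, which proves (9).

Start with $u_1=0$, and suppose that $x_n\in B_{u_n}\cap C$. By (5) and (9), $y_n\in B_r\cap C$ for some $r\in[u_n,u_n+3v(u_n)]$. The function $r+v(r)/2$ increases and $v$ decreases, so (5) gives
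$$\tfrac12v(u_n)\le\psi(y_n)-u_n\le6v(u_n).$$
Applying (9) again, we find $x_{n+1}\in B_{u_{n+1}}\cap C$, where
$$\tfrac12t_nv(u_n)\le u_{n+1}-u_n\le6v(u_n).\tag{10}$$
So the Ishikawa sequence is well defined.

Since $\sum t_n=\infty$, (10) forces $u_n\to\infty$. Consequently $u_{n+1}-u_n\to0$ and $\|x_n-\gamma(u_n)\|\to0$. As $\gamma$ is Lipschitz, the sequence and the curve have the same weak cluster points. This proves (ii).

Finally, the convexity of $1/v$ and (10) give
$$\frac1{v(u_{n+1})}-\frac1{v(u_n)}\ge\lambda(u_n+1)t_n.$$
Since $u_n\to\infty$ and $\sum t_n=\infty$, summation shows that $v(u_n)\sum_{k<n}t_k\to0$. By (5) and (6), $\|x_n-Tx_n\|\le v(u_n)$, so (iii) follows. □

The next lemma reduces (A) to conditions that are easier to arrange.

**Lemma 6.** *Let $z$ be a regular curve in a Banach space $Y$. Suppose that*

(a) *$\|z(u)\|$ has a constant value $r_0$;*

(b) *$\|z(w)-z(u)\|$ is constant on the set of pairs with $w\ge u+2$;*

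(c) *$\inf\{\|z(u)-k\|:u\ge0,\ k\in K(z)\}>r_0$.*

*Then, for $1\le p<\infty$, the space $\ell_2\oplus_pY$ contains a curve $\gamma$ satisfying the hypotheses of Lemma 5, with $K(\gamma)=\{0\}\times K(z)$.*

**Proof.** Identify $\ell_2$ with $L^2(\mathbb R)\oplus_2\mathbb R$, and put
$$h(u)=\big(h_0(u),e^{-u/2}\big),\qquad h_0(u)(\xi)=(2/\pi)^{1/4}e^{-(\xi-u)^2}.$$
Then $\langle h_0(u),h_0(w)\rangle=e^{-(w-u)^2/2}$. The curve $h$ is regular, tends weakly to $0$, and satisfies $1\le\|h'\|\le2$. For $\Delta=w-u>0$,
$$\begin{aligned}\langle h'(u),h(w)-h(u)\rangle&=\Delta e^{-\Delta^2/2}+\tfrac12e^{-u}(1-e^{-\Delta/2}),\\ \langle h'(u),-h(u)\rangle&=\tfrac12e^{-u}.\end{aligned}\tag{11}$$

Let $\Lambda=\sup\|z'\|$, $R=2e^2(\Lambda+1)$ and $\gamma(u)=(Rh(u),z(u))$. This curve is regular, has speed at least $1$, and has the stated cluster set. By (a) and (c), the differences $\|\gamma(u)-k\|^p-\|\gamma(u)\|^p$, for $k\in K(\gamma)$, have a positive lower bound. All these norms are bounded, so (B) holds.

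To check (A), fix $y=(y',y'')$ and put
$$\alpha(r)=\|y'-Rh(r)\|,\qquad\beta(r)=\|y''-z(r)\|,\qquad d=(\alpha^p+\beta^p)^{1/p}.$$
At $r=u$ the right derivatives satisfy
$$d'=(\alpha/d)^{p-1}\alpha'+(\beta/d)^{p-1}\beta',$$
where both coefficients are $1$ if $p=1$.

Suppose first that $y=\gamma(w)$ with $0<\Delta\le2$. The first inner product in (11) is then at least $e^{-2}\Delta$. Since $\|h'\|\le2$, it follows that
$$\alpha'\le-(\Lambda+1),\qquad\alpha\ge(\Lambda+1)\Delta\ge\beta.$$
As $|\beta'|\le\Lambda$, we get $d'\le-(\alpha/d)^{p-1}\le-\frac12$.

Suppose next that $y=0$, or that $y=\gamma(w)$ with $\Delta>2$. Then $\beta'=0$ by (a) or (b). Moreover $R\le\alpha\le2R$, and (11) gives $\alpha'\le-Re^{-u}/8$. Since $d$ is uniformly bounded, $d'\le-ce^{-u}$ for a constant $c>0$. Thus (A) holds in all cases. □

The last lemma gives the sufficiency of (E). It uses Schoenberg's embedding [15] to carry out Opial's argument [13] in an auxiliary Hilbert space.

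**Lemma 7.** *Let $1\le p<2$ and $D\subset L^p[0,1]$, and let $T:D\to L^p[0,1]$ be nonexpansive. If an Ishikawa sequence $\{x_n\}$ is relatively weakly compact and $\|x_n-Tx_n\|\to0$, then it converges weakly. As a sequence of random variables, it also converges in distribution.*

**Proof.** By scaling, there is $c_p\in(0,\infty)$ such that
$$\int_0^\infty|e^{i\xi r}-e^{i\xi r'}|^2\xi^{-1-p}\,d\xi=c_p|r-r'|^p\qquad(r,r'\in\mathbb R).$$
Let $\mathcal H$ be the complex $L^2$-space of the measure $c_p^{-1}\xi^{-1-p}\,d\omega\,d\xi$ on $[0,1]\times(0,\infty)$, regarded as a real Hilbert space. Put $(\Phi x)(\omega,\xi)=e^{i\xi x(\omega)}-1$. Then $\|\Phi x-\Phi y\|^2=\|x-y\|^p$.

Let $a$ be the weak limit of a subsequence $\{\Phi x_{n_j}\}$. We may assume that $\|\Phi x_{n_j}-a\|^2$ tends to some $b$. Then $\tau(x)=\lim_j\|x-x_{n_j}\|$ exists for every $x\in L^p[0,1]$, and
$$\tau(x)^p=\|\Phi x-a\|^2+b.$$
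The function $\tau$ is convex. Since $\|x_n-Tx_n\|\to0$, we also have $\tau(Tx)\le\tau(x)$ for $x\in D$. Hence $\tau(y_n)\le\tau(x_n)$ and $\tau(x_{n+1})\le\tau(x_n)$. Thus $\|\Phi x_n-a\|$ converges.

If $a'$ is another subsequential weak limit, it follows that $\langle\Phi x_n,a-a'\rangle$ converges. Evaluating the limit along the two subsequences gives $a=a'$. So the bounded sequence $\{\Phi x_n\}$ converges weakly.

Let $S\subset[0,1]$ be measurable. The functions $\xi\mapsto\int_Se^{i\xi x_n}\,d\omega$ have a common Lipschitz constant. By the weak convergence just proved, their integrals over each compact subinterval of $(0,\infty)$ converge. They therefore converge pointwise. Taking $S=[0,1]$ and using tightness, we obtain convergence in distribution.

The sequence $\{x_n\}$ is uniformly integrable, by Hölder's inequality if $p>1$ and by the Dunford–Pettis theorem if $p=1$. Since $|\xi^{-1}\sin(\xi r)-r|\le\min\{2|r|,\xi^2|r|^3\}$, we have
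$$\lim_{\xi\downarrow0}\ \sup_n\int_0^1|\xi^{-1}\sin(\xi x_n)-x_n|\,d\omega=0.$$
Thus $\int_Sx_n\,d\omega$ converges for every $S$. So $\{x_n\}$ has only one weak cluster point, and it converges weakly. □

**The proof of Theorem 2.** Let $Y$ be the $\ell_p$-sum of copies of $X$ indexed by $\mathbb Z$. Independent standard normal variables span an isometric copy of $\ell_2$ in $L^p[0,1]$. Also, a countable $\ell_p$-sum of copies of $X$ is isometric to $X$. Hence $\ell_2\oplus_pY$ embeds linearly and isometrically in $X$. By Lemmas 5 and 6, it suffices to construct a regular curve $z=(z_j)_{j\in\mathbb Z}$ in $Y$ that satisfies (a)–(c) of Lemma 6, with $K(z)$ homeomorphic to $M$.

Choose a smooth function $\chi$, vanishing outside $(-1,1)$, with $\sum_{k\in\mathbb Z}\chi(u-k)^2=1$. Let $g_0,g_1,\dots$ be independent standard normal variables on $[0,1]$, with distribution function $\mathcal N$. For $u\ge0$, set
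$$G_u=\sum_{k\ge0}\chi(u-k)g_k,\qquad U_u=\mathcal N(G_u).$$
Each $U_u$ is uniformly distributed on $[0,1]$. The variables $U_u$ and $U_w$ are independent when $w\ge u+2$.

Condition (H) fails in both cases of the theorem. Take $F_0$ from Lemma 4(b) and put
$$z_0(u)=\kappa F_0(U_u),$$
where $\kappa>0$ will be chosen at the end. If $M$ is a point, put $z_j=0$ for $j\ne0$.

Otherwise (E) fails, and we take $\nu=\sum_{i=1}^m\nu_i\delta_{a_i}$ from Lemma 4(a). Choose disjoint nondegenerate closed intervals $I_i\subset(0,1)$. Choose a smooth $\zeta:[0,1]\to\operatorname{span}\{a_i\}$ equal to $a_i$ on $I_i$, and a smooth real function $q$ supported in $\bigcup I_i$ with $\int_{I_i}q=\nu_i$. After multiplying $\nu$ and $q$ by a small positive number, we have $|q|\le\frac12$.

For $|\theta|\le1$, the function $P_\theta(r)=r+\theta\int_0^rq$ is the distribution function of the density $1+\theta q$ on $[0,1]$. By the implicit function theorem,
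$$F(\theta,r)=\zeta\big(P_\theta^{-1}(r)\big)$$
is smooth on $[-1,1]\times[0,1]$. If $\mu$ denotes the image of Lebesgue measure under $\zeta$, then
$$F(\theta,U_u)\ \text{ has distribution }\ \mu+\theta\nu.\tag{12}$$

Embed $M$ in the Hilbert cube $[-1,1]^{\mathbb N}$. Since $M$ is connected, any two of its points can be joined by a finite chain in $M$ with arbitrarily small steps. By visiting finer and finer finite nets, we obtain a sequence $\{b_k\}_{k\ge0}$ in $M$ whose steps tend to zero and each of whose tails is dense. Put
$$\theta(u)=(\theta_j(u))_{j\ge1}=\sum_{k\ge0}\chi(u-k)^2b_k.$$
Each $\theta(u)$ is a convex combination of two consecutive terms, so the cluster set of $\theta(u)$ at infinity is $M$. The first and second derivatives of the functions $\theta_j$ are bounded uniformly in $j$. Define
$$z_{\pm j}(u)=2^{-j}F(\pm\theta_j(u),U_u)\qquad(j\ge1).$$

We now verify the required properties. When $M$ is a point, only the statements about $z_0$ are needed.

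*Regularity and cluster points.* Pointwise on $[0,1]$, the first two derivatives of $z_j(u)$ with respect to $u$ have norm at most
$$C\,2^{-|j|}\big(1+|G_u'|^2+|G_u''|\big),$$
with $C$ independent of $j$ and $u$. The centered normal variables $G_u'$ and $G_u''$ have bounded variances. By Taylor's formula and Minkowski's integral inequality, $z$ has a bounded Lipschitz derivative in $Y$.

For each $j$, the variables $z_j(u)-\mathbb Ez_j(u)$ are uniformly bounded and take values in a fixed finite-dimensional space. Each scalar coordinate is centered and has independent values at parameters at least $2$ apart. It therefore tends weakly to zero in $L^2$ and, being uniformly bounded, also in $L^p$. The weights $2^{-|j|}$ now imply that $z(u)-\mathbb Ez(u)\to0$ weakly in $Y$.

By (12), $\mathbb Ez(u)=\Gamma(\theta(u))$, where the components of $\Gamma(\theta)$ are the constant functions
$$\Gamma_0(\theta)=\kappa m_0,\qquad\Gamma_{\pm j}(\theta)=2^{-j}(\bar\mu\pm\theta_j\bar\nu).$$
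The map $\Gamma$ is norm continuous on the Hilbert cube, and it is injective because $\bar\nu\ne0$. Hence $K(z)=\Gamma(M)$ is homeomorphic to $M$. Moreover, every sequence in the range of $z$ has a weakly convergent subsequence. So $z$ is regular by the Eberlein–Šmulian theorem.

*Conditions (a) and (b).* The contributions of $z_0$ are constant, by the distribution and independence of the variables $U_u$. For $j\ge1$, (12) gives
$$\|z_j(u)\|^p+\|z_{-j}(u)\|^p=2^{1-jp}\int\|a\|^p\,d\mu(a).$$
If $w\ge u+2$, then independence and $Q(\nu,\nu)=0$ give
$$\begin{aligned}\sum_\pm\|z_{\pm j}(w)-z_{\pm j}(u)\|^p&=2^{-jp}\sum_\pm Q\big(\mu\pm\theta_j(w)\nu,\ \mu\pm\theta_j(u)\nu\big)\\&=2^{1-jp}Q(\mu,\mu).\end{aligned}$$
Summing over $j$ proves (a) and (b).

*Condition (c).* We have $r_0^p=\kappa^p\int_0^1\|F_0\|^p+C_0$, where $C_0$ does not depend on $\kappa$. On the other hand, the component with index $0$ gives
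$$\|z(u)-k\|^p\ge\kappa^p\int_0^1\|F_0-m_0\|^p\qquad(k\in K(z)).$$
By Lemma 4(b), condition (c) holds for large $\kappa$. □

**The proof of Theorem 1.** If (E) fails, apply Theorem 2 with $M=[0,1]$ and any admissible parameters. The resulting sequence does not converge weakly, so (W) fails. If (H) fails, apply Theorem 2 with $M$ a point. The sequence then converges weakly to a point which is not fixed, so (WF) fails.

If (H) holds, then $X$ is a Hilbert space and has (WF) by Theorem K. This also covers (E) with $p=2$.

It remains to assume (E) with $p<2$. Let $\{x_n\}$ be an Ishikawa sequence with admissible parameters in a weakly compact domain. By Theorem K, $\|x_n-Tx_n\|\to0$. The points $x_n,y_n,Tx_n,Ty_n$ all lie in $L^p([0,1];E_0)$ for some closed separable subspace $E_0$ of $E$. Every separable subspace of an $L^p$-space embeds isometrically in $L^p[0,1]$. Hence $L^p([0,1];E_0)$ embeds isometrically in $L^p([0,1]^2)$, which is isometric to $L^p[0,1]$. Lemma 7, applied to the restriction of $T$ to the points $x_n$ and $y_n$, shows that $\{x_n\}$ converges weakly. □

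We record two consequences.

**Corollary 8.** *Let $1\le p,q<\infty$.*

(a) *$L^p[0,1]$ has property* (W) *if and only if $p\le2$.*

(b) *$L^p([0,1];L^q[0,1])$ has property* (W) *if and only if $p\le q\le2$.*

(c) *For every $\varepsilon>0$, there is a uniformly convex and uniformly smooth norm on $\ell_2$, $(1+\varepsilon)$-equivalent to the usual norm, for which* (W) *fails.*

**Proof.** Part (a) is the case $E=\mathbb R$ of Theorem 1. Part (b) uses the classical fact that, for $1\le p\le2$, the space $L^q[0,1]$ embeds isometrically in an $L^p$-space exactly when $p\le q\le2$ (see [1, Section 6.4]).

For (c), take $L^2([0,1];\ell_q^2)$ with $q\ne2$ close to $2$. This space is uniformly convex and uniformly smooth, and its norm is $2^{|1/2-1/q|}$-equivalent to a separable Hilbert norm. Condition (E) fails because $\ell_q^2$ is not Euclidean. □

A sequence is called *nonexpansive* if $\|x_{i+1}-x_{j+1}\|\le\|x_i-x_j\|$ for all $i,j$. Djafari Rouhani [5] proved that bounded nonexpansive sequences in Hilbert space have weakly convergent Cesàro means. He asked whether his ergodic theorems extend to Banach spaces (see [6]). For this theorem the answer is negative in $L^p[0,1]$, $2<p<\infty$, even for asymptotically regular sequences.

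**Corollary 9.** *If* (E) *fails, then $L^p([0,1];E)$ contains a relatively weakly compact nonexpansive sequence with $n\|x_{n+1}-x_n\|\to0$ whose Cesàro means do not converge weakly.*

**Proof.** In Theorem 2, take $M=[0,1]$, $t_n=1$ and $s_n=0$. Then $x_{n+1}=Tx_n$, and (iii) gives $n\|x_{n+1}-x_n\|\to0$. Hence
$$x_n-\frac1n\sum_{k=1}^nx_k=\frac1n\sum_{k=1}^{n-1}k(x_{k+1}-x_k)\to0$$
in norm. So the Cesàro means also have $K$ as their set of weak cluster points. □

**Remark 1.** The role of Lemma 4(a) is easiest to see in $L^4$. Two independent variables whose second, third and fourth moments are $1,0,3$ are at distance $12^{1/4}$, whatever their means. Thus the means can move while the distances stay fixed. By Theorem R, the mappings of Theorem 2 in $L^p[0,1]$, $1<p<\infty$, have no extension to a nonexpansive self-mapping of a closed convex set.

**Remark 2.** Slowly moving orbits appear in the Hilbert space examples of Genel and Lindenstrauss [8] and Hundal [10], where norm convergence fails but weak convergence holds. Condition (A) is a quantitative form of self-contractedness in the sense of [3]. In Euclidean spaces, smooth strongly self-contracted curves were realized as gradient trajectories of convex functions in [7]. Limits of distance functions on $L^p$, such as $\tau$ in Lemma 7, are described by random measures in [9].

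By Theorems K and 1, property (WF) is equivalent to Opial's condition for the spaces $L^p([0,1];E)$. We finish by showing that this equivalence does not extend to their subspaces.

**Theorem 10.** *For $1<p<2$, there is a closed subspace of $L^p[0,1]$ which has property* (WF) *and does not satisfy Opial's condition.*

**Proof.** Let $\eta_1,\eta_2,\dots$ be independent variables on $[0,1]$ such that each $\eta_i+1$ is exponentially distributed with mean $1$. Let $X$ be the closed span of $1,\eta_1,\eta_2,\dots$ in $L^p[0,1]$.

For $k\ge2$, the $k$-th cumulant of a finite sum $\sum a_i\eta_i$ is $(k-1)!\sum a_i^k$. So, for even $k$, the $k$-th moment is at most $C_k\|a\|_2^k$. By Hölder's inequality, all the $L^q$-norms of these sums, $1\le q<\infty$, are equivalent to $\|a\|_2$. Thus $(b,a)\mapsto b+\sum a_i\eta_i$ is an isomorphism of $\mathbb R\oplus\ell_2$ onto $X$, and the cumulant formula holds for all $a\in\ell_2$.

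As in Opial's example [13], the failure of his condition comes from an asymmetric distribution. We have $\eta_i\to0$ weakly. The function $b\mapsto\|\eta_i-b\|^p$ does not depend on $i$, and its derivative at $0$ is
$$\frac pe\Big(\int_0^1r^{p-1}e^r\,dr-\int_0^\infty r^{p-1}e^{-r}\,dr\Big).$$
The first integral exceeds $\int_0^1re^r\,dr=1$, and the second is at most $1$ by Jensen's inequality. So $\|\eta_i-b\|<\|\eta_i\|$ for a small fixed $b<0$, and Opial's condition fails.

Now let $\{x_n\}$ be an Ishikawa sequence with admissible parameters in a weakly compact $D\subset X$. By Theorem K and Lemma 7, it converges weakly to a point of $D$. After a translation, we may assume that the limit is $0$. Write
$$x_n=b_n+\sum_ia_{n,i}\eta_i.$$
Then $b_n\to0$, $a_{n,i}\to0$ for each $i$, and $\sum_ia_{n,i}^2\le C$ for some $C$. Since $\|x_{n+1}-x_n\|\le2\|x_n-Tx_n\|$, we also have
$$\sup_i|a_{n+1,i}^2-a_{n,i}^2|\to0.\tag{13}$$

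By Lemma 7, the translated sequence converges in distribution. Its moments of each order are bounded, so they converge, and so do its cumulants. The measures
$$\mu_n=\sum_ia_{n,i}^2\,\delta_{a_{n,i}^2}$$
on $[0,C]$ therefore have convergent moments, and they converge weakly to a measure $\mu$.

Fix $\varepsilon>0$. Each $\mu_n$ has at most $C/\varepsilon$ support points in $(\varepsilon,\infty)$, and hence so does $\mu$. Choose a nondegenerate closed interval $J\subset(\varepsilon,2\varepsilon)$ with $\mu(J)=0$. Then $\mu_n(J)\to0$, so for large $n$ none of the numbers $a_{n,i}^2$ lies in $J$. By (13), for large $n$ none of them can cross $J$ in one step either. Since each tends to $0$, all of them lie below $J$ from some common index on. Thus $\sup_i|a_{n,i}|\to0$.

The cumulants of $x_n$ of order at least three now tend to zero. So $x_n$ converges in distribution to $\sigma G$, where $\sigma\ge0$ and $G$ is a standard normal variable. We take $G$ independent of all the $\eta_i$, on an enlarged probability space.

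If $y$ is a finite linear combination of $1$ and the $\eta_i$, then $x_n$ differs by a norm-null sequence from variables independent of $y$. Together with the moment bounds, this gives
$$\lim_n\|y-x_n\|^p=\mathbb E|y-\sigma G|^p=\tfrac12\,\mathbb E\big(|\sigma G-y|^p+|\sigma G+y|^p\big).$$
By density, this holds for all $y\in X$. By strict convexity of $|\cdot|^p$, the right side has its unique minimum at $y=0$. But nonexpansiveness and $\|x_n-Tx_n\|\to0$ give $\lim\|T0-x_n\|\le\lim\|x_n\|$. Hence $T0=0$, and $X$ has property (WF). □
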